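# Geodesic Sinkhorn on Every Graph in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that entropic optimal transport with shortest-path costs can be solved in almost-linear time on every weighted graph and at every regularization, without replacing the graph by a tree. Our algorithm, ***Di**jkstra-and-**Flo**w **Sink**horn* (DiFlo-Sink), returns scalings of the true geodesic kernel whose plan is within total variation $\eta$ of the exact optimum. On a graph with $m$ edges it runs in time $m^{1+o(1)}$ times a polynomial in $1/\eta$ and the bit length of the input numbers. The dense plan is accessed only through correlated samples, obtained from randomized shortest-path computations. We use these samples to cluster the plan, and then optimize in cluster coordinates with minimum-cost flows. On trees, a second algorithm reaches inverse quasi-polynomial error in almost-linear time. On general sparse graphs, such accuracy for the transport value would refute the Orthogonal Vectors hypothesis.

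## 1 Introduction and Related Work

Let $G=(V,E,w)$ be a connected weighted graph with $n\ge2$ vertices, $m$ edges and shortest-path distance $d$. Given probability vectors $a,b$ on $V$ and $\varepsilon>0$, the *geodesic Sinkhorn problem* asks for

$$
\mathrm{OT}_\varepsilon=\min_{\Pi\ge0,\ \Pi\mathbf 1=a,\ \Pi^\top\mathbf 1=b}\ \sum_{i,j}\Pi_{ij}\,d(i,j)+\varepsilon\sum_{i,j}\Pi_{ij}(\log\Pi_{ij}-1) \tag{1}
$$

and its minimizer $\Pi^\star$. The minimizer is a diagonal scaling of the kernel $e^{-d(i,j)/\varepsilon}$, so $2n$ numbers describe it. The kernel, however, is dense even when $G$ is sparse. Sinkhorn's iteration (Cuturi, 2013) and faster scaling algorithms (Allen-Zhu et al., 2017; Cohen et al., 2017) therefore take at least quadratic time when applied to it explicitly. The algorithm of Chen et al. (2022) takes $n^{2+o(1)}$ time once all distances are known.

Multiplying by this kernel is an instance of *graph field integration*, and much work accelerates it by changing or restricting the geometry. Solomon et al. (2015) substitute a heat kernel. Choromanski et al. (2023; 2026) give approximate separator-based integrators for graphs of bounded genus. Roy et al. (2026), our starting point, replace a mesh by a spanning tree and refine the tree integrators of Choromanski et al. (2024).

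Across the tree constructions that Roy et al. tabulate, the mean total variation (TV) distance to $\Pi^\star$ lies between $0.124$ and $0.329$. A better tree cannot always remove this error. Alternate equal sources and sinks around an even cycle with unit edges, and let $\varepsilon\to0$. The true plan splits each source evenly between its two neighbors, whereas every spanning tree yields a perfect matching, at TV distance $1/2$.

Fast multiplication also leaves a second obstacle. Products with nonnegative vectors can already be estimated on any graph in near-linear time (Cohen, 1997; Cohen & Kaplan, 2007). But the standard iteration bounds grow with $\mathrm{diam}(G)/\varepsilon$ and control only the error in the marginals (Altschuler et al., 2017), which does not certify the plan. For example, take a unit path with $k+1$ vertices, with $a$ uniform on the first $k$ and $b$ uniform on the last $k$. As $\varepsilon\to0$, the normalized kernel on these supports concentrates on the diagonal and has marginal error $O(1/k)$. Yet $\Pi^\star$ puts less than half of its mass there.

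We overcome both obstacles:

1. On **every graph**, $\Pi^\star$ can be computed to TV error $\eta$ in time $m^{1+o(1)}\mathrm{poly}(1/\eta)$, up to polylogarithmic factors in the numerical data, including $\varepsilon$ (Theorem 1).
2. On **weighted trees**, the same almost-linear time suffices for inverse quasi-polynomial $\eta$ (Theorem 2).
3. On general graphs, a polynomial dependence on $1/\eta$ is conditionally necessary for computing the value (Proposition 1).

We know of no earlier subquadratic algorithm with the first guarantee for arbitrary $\varepsilon$, even on planar graphs.

Several tools are borrowed. Our sampler is Cohen's exponential-rank method, also known as the Gumbel-max trick. Flows are computed by the algorithms of Chen et al. (2022) and van den Brand et al. (2023). Our clustering process is a variant of the voter model, and its analysis is inspired by evolving sets (Morris & Peres, 2005). The inner optimization is follow-the-regularized-leader, with the be-the-leader analysis of Kalai & Vempala (2005) and a piecewise-linear relative of the regularizer of Ghai et al. (2020).

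## 2 DiFlo-Sink Algorithm

Let $U$ be a positive integer such that all the numbers $w_e/\varepsilon$, $a_i$ and $b_j$ are multiples of $1/U$ in $[0,U]$. The regularization affects the running time only through $\log U$. We treat each edge as two arcs, and this section applies equally to strongly connected directed graphs.

Shortest-path computations use real arithmetic with $\exp$, $\log$ and exponential random variables. All flow computations have rational data of bounded bit length. Logarithms are natural unless marked otherwise. Parameter values and pseudocode are in Appendix A.1, and proofs are in Appendix A.2.

### 2.1 Potentials, Flows and Samples

Let $I$ and $J$ be disjoint copies of the supports of $a$ and $b$. Put $X=I\sqcup J$ and $c_{ij}=d(i,j)/\varepsilon$. For a *potential* $z\in\mathbb R^X$, define

$$
s_{ij}(z)=c_{ij}-z_i+z_j,\qquad Z(z)=\sum_{i\in I,j\in J}e^{-s_{ij}(z)},\qquad \Pi_z=\frac{e^{-s(z)}}{Z(z)},\qquad \ell(z)=\sum_{i\in I}a_iz_i-\sum_{j\in J}b_jz_j .
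$$

We call $s_{ij}(z)$ the *slack* of the pair $(i,j)$. Fix $z^\star$ with $\Pi^\star=e^{-s(z^\star)}$, and write $s^\star=s(z^\star)$.

Let $\mathrm{osc}_A(z)=\max_Az-\min_Az$ and $\Gamma=2nU$. We work in the polyhedron

$$
\mathcal P=\{q\in\mathbb R^X:\ s(q)\ge0,\ \ \mathrm{osc}_I(q)\le\Gamma,\ \ \mathrm{osc}_J(q)\le\Gamma\}.
$$

A point $z\in\mathcal P$ is *normalized* if $e^{-2}\le Z(z)\le1$. Any point of $\mathcal P$ can be normalized by adding a constant on $I$, which does not change $\Pi_z$.

**Lemma 1 (Potentials).** *Write $\mathrm{gap}(z)=\mathrm{KL}(\Pi^\star\|\Pi_z)$.*

1. *We have $\mathrm{gap}(z)=\log Z(z)-\ell(z)+\ell(z^\star)$ and $\mathrm{OT}_\varepsilon=\varepsilon(\ell(z^\star)-1)$.*
2. *The point $z^\star$ lies in $\mathcal P$, and $\ell\le\ell(z^\star)+2\log n$ on $\mathcal P$. Every maximizer of $\ell$ on $\mathcal P$ has gap at most $2\log n$.*
3. *We have $s^\star\le6\Gamma$, and $\mathrm{osc}_X(z^\star-z)\le6\Gamma$ for every normalized $z$.*
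4. *$\mathcal P$ is the projection of a system of $O(m)$ difference constraints.*

Part 4 lets us optimize over $\mathcal P$ with the following published result.

**Fact 1 (Chen et al., 2022; van den Brand et al., 2023).** *Consider maximizing $\sum_v\phi_vp_v-\sum_{(u,v)}\kappa_{uv}(p_u-p_v-l_{uv})_+$ over $p$, on a connected directed multigraph with $k$ arcs. Here $\kappa_{uv}\in[0,\infty]$, and $\kappa_{uv}=\infty$ denotes a difference constraint. Suppose that the finite data are $B$-bit integers and that an optimum exists. Then an integral optimum with $O(B+\log k)$-bit entries can be found deterministically in time $k^{1+o(1)}\mathrm{poly}(B)$.*

This program is the dual of minimum-cost flow, and we call solving it a *flow call*. Our other primitive is a *pass*. Let $\mu_v$ be the marginal of $\Pi_z$ at $v\in X$, so that $\sum_v\mu_v=2$. When convenient, we index matrices on $I\times J$ by unordered pairs.

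**Lemma 2 (Passes; after Cohen, 1997).** *A pass, consisting of two runs of Dijkstra's algorithm, gives every $v\in X$ a random partner $\nu(v)$ on the opposite side, together with the cost of that pair. It satisfies $\Pr[\nu(v)=u]=(\Pi_z)_{vu}/\mu_v$. With probability $1-p$, $O(\gamma^{-2}\log(n/p))$ passes estimate $Z(z)$ and all $\mu_v$ within factors $1\pm\gamma$.*

Partners of different vertices are not independent. For a uniform plan, all of $I$ selects the same partner. The sampled pairs therefore cannot serve as a sparsifier of the plan.

### 2.2 Descent through Truncated Slacks

Fix a normalized $z$. A *sub-plan* $W$ is obtained from $\Pi_z$ by zeroing some entries, and $|W|$ denotes its mass. We store only a short test, which decides from $(i,j,c_{ij})$ whether a pair is kept.

Let $\delta=\Theta(\eta^2)$, $L=\Theta(\log(n/\delta))$ and $\theta=\delta/L^2$. Let $W^{(0)}$ keep the pairs with $s(z)\le L$, and define the concave function

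$$
F(q)=\ell(q)+\big\langle W^{(0)},\min\{s(q),L\}\big\rangle . \tag{2}
$$

**Lemma 3 (Descent).** *For every $q\in\mathcal P$,*

$$
\mathrm{gap}\big((1-\theta)z+\theta q\big)\le(1-\theta)\,\mathrm{gap}(z)+\theta\big(F(z^\star)-F(q)\big)+2\theta\delta .
$$

The step may move individual potentials very far. It is safe because $q\in\mathcal P$ prevents any slack from losing more than a $\theta$ fraction of its value. It remains to find $q\in\mathcal P$ with $F(q)\ge F(z^\star)-\delta$, although $F$ can have quadratically many terms.

### 2.3 Clustering from Correlated Samples

Give each $v\in X$ its own label. In each round, run a pass and flip one fair coin *per label*. A vertex adopts its partner's label if their pair is kept by $W$ and that label's coin shows heads. Algo. 1 stops this process at a random time.

**Lemma 4 (Clustering).** *Given a sub-plan $W$, Algo. 1 uses fewer than $R$ passes and returns a labeling $\lambda:X\to X$. Let $W^\circ$ keep the pairs of $W$ whose ends have equal labels. Then*

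$$
\mathbb E\,|W-W^\circ|\le\sqrt{8\log(2n)/R},
$$

*and every fixed $\Delta\in\mathbb R^X$ satisfies*

$$
\mathbb E\sum_v\mu_v\,|\Delta_v-\Delta_{\lambda(v)}|\le R\sum_{i,j}W_{ij}|\Delta_i-\Delta_j| .
$$

The second inequality plays the role of an expander decomposition. It holds for one vector at a time, which is enough because we need it only for $\Delta=z^\star-z$.

### 2.4 Ascent in Cluster Coordinates

Write $q_v-z_v=t_{\lambda(v)}+y_v$, with one free shift $t_\alpha$ per label. The slacks kept by $W^\circ$ depend only on $y$. Sampling errors therefore do not multiply the shifts, which may be enormous. Algo. 2 runs an online optimization in these coordinates.

**Lemma 5 (Ascent).** *Given a sub-plan $W$ and numbers $h,\Lambda>0$, Algo. 2 clusters $W$ and then uses $T$ passes and $T$ flow calls to produce $q_1,\dots,q_T\in\mathcal P$. Let $\bar q$ be their mean, and let $W_r$ keep the pairs of $W^\circ$ with $s(q_r)\le h$. Then*

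$$
\mathbb E\Big[\Lambda\big(\ell(z^\star)-\ell(\bar q)\big)+\frac1T\sum_{r=1}^T\big\langle W_r,\ s^\star-s(q_r)\big\rangle\Big]\le\rho\,\big(\langle W,s^\star\rangle+L\big). \tag{3}
$$

Here $R$, $T$ and $1/\rho$ are polynomial in $\log(nU)/\eta$.

### 2.5 DiFlo-Sink (with Trimming): Almost-Linear Runtime

With $h=L$ and $\Lambda=1$, Lemma 5 would suffice if $\langle W,s^\star\rangle$ were small. But the current plan may put mass on pairs whose optimal slack is as large as $\Gamma$, and we do not know which pairs these are.

Algo. 3 deals with them in $K=O(\log\Gamma)$ rounds of *trimming*. Each round calls Algo. 2 with a large threshold and discards the pairs that have large slack at $\bar q$. This halves an upper bound on $\mathbb E\langle W,s^\star\rangle$. Each of these points $\bar q$ then receives a small weight in the output, so that the trimmed pairs attain the cap $L$ in (2).

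**Lemma 6 (Trimming).** *Algo. 3 makes $K+1$ calls to Algo. 2 and returns $q\in\mathcal P$ with $\mathbb E\,F(q)\ge F(z^\star)-\delta$.*

Combining Lemmas 3 and 6 gives our main result.

> **Theorem 1 (Geodesic Sinkhorn on every graph).** *For every instance of (1) and every $\eta\in(0,1)$, DiFlo-Sink returns a potential $z$ and a number $\widehat{\mathrm{OT}}$ such that, with probability at least $4/5$,*
> $$\mathrm{KL}(\Pi^\star\|\Pi_z)\le\eta^2,\qquad \mathrm{TV}(\Pi^\star,\Pi_z)\le\eta,\qquad|\widehat{\mathrm{OT}}-\mathrm{OT}_\varepsilon|\le2\eta^2\varepsilon .$$
> *Its running time is $m^{1+o(1)}\cdot\mathrm{poly}\big(\log(nU)/\eta\big)$.*

The error in the value is proportional to $\varepsilon$ and does not involve the diameter. The marginals of $\Pi_z$ are within TV distance $\eta$ of $a$ and $b$.

## 3 High Accuracy: Trees versus General Graphs

### 3.1 Weighted Trees

A tree integrator partitions the kernel into rank-one blocks. We use that partition as a flow network, which allows much higher accuracy.

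> **Theorem 2 (High accuracy on trees).** *Let $G$ be a weighted tree, and suppose $\log(U/\eta)\le\log^{O(1)}n$. In time $n^{1+o(1)}$, with high probability, one can compute a plan $\Pi$ with marginals $a,b$ and $\mathrm{KL}(\Pi\|\Pi^\star)\le\eta^2$, together with $\mathrm{OT}_\varepsilon$ up to error $\eta^2\varepsilon$. The plan is given as rank-one blocks described by $O(n\log n)$ numbers.*

The proof is a Bregman proximal iteration, in the spirit of Lu et al. (2018). Interior-point methods for programs of small treewidth (Dong et al., 2021) may offer another route for trees.

### 3.2 A Barrier on General Graphs

The Orthogonal Vectors (OV) hypothesis states that for every $\alpha>0$ there is a $C$ with the following property. No randomized $O(N^{2-\alpha})$-time algorithm decides whether two sets of $N$ vectors in $\{0,1\}^{C\log N}$ contain an orthogonal pair, one vector from each set.

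**Proposition 1.** *Under the OV hypothesis, for no $\alpha>0$ can $\mathrm{OT}_\varepsilon$ be computed to error $2\eta^2\varepsilon$ on all graphs in time $m^{2-\alpha}\,\mathrm{polylog}(nU/\eta)$. This holds even for $\varepsilon=1$ and edge lengths in $\{1,2\}$.*

## 4 Conclusion

At any fixed accuracy, the geodesic Sinkhorn problem can be solved in almost-linear time with no structural assumption on the graph. Structure matters at high accuracy, where trees remain easy and general sparse graphs are conditionally hard.

The result is theoretical. Up to polylogarithmic factors, our unoptimized parameters give $\eta^{-18}$ passes and flow calls, on networks with $m+n\eta^{-8}$ arcs. We do not claim a practical speedup. Reducing these exponents and handling squared geodesic costs remain open.

**AI use statement.** This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

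**Reproducibility statement.** There are no experiments. Appendix A contains all algorithms and proofs.

## A Algorithmic Details and Deferred Proofs

### A.1 Parameters and Pseudocode

Set $\delta=1/\lceil40/\eta^2\rceil$. Let $L$ be the least integer with $L\ge2+2\log n$ and $3L^2n^2e^{2-L/2}\le\delta^2$. Put

$$
\theta=\frac{\delta}{L^2},\qquad H=\Big\lceil\frac1\theta\log\frac{2\log n}{\delta}\Big\rceil,\qquad K=\lceil\log_2(6\Gamma)\rceil,\qquad \beta=\frac{\delta}{6L},\qquad M=\frac{2KL}{\beta},
$$

$$
R=\Big\lceil\frac{8K^2\log(2n)}{\beta^2}\Big\rceil,\qquad \rho=\frac{\delta}{24LM},\qquad \gamma=\frac{\rho}{200R}.
$$

Let $S$ be the least integer with $\gamma(1+\gamma)^{S-1}\ge6\Gamma$, and let $T=S/\gamma$, which is an integer. All these parameters and their reciprocals are at most $\mathrm{poly}(\log(nU)/\eta)$.

For the current $z$, Algos. 2 and 3 use weights $\omega_v$ that are multiples of $\gamma/(12n\Gamma)$ and satisfy

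$$
\mu_v\le\omega_v\le(1+\gamma)\mu_v+\frac{\gamma}{12n\Gamma}. \tag{4}
$$

We obtain them from Lemma 2, at accuracy $\gamma/4$, by rescaling and rounding up. Lemmas 5 and 6 assume (4), and the proof of Theorem 1 accounts for its failure probability. Define

$$
\|y\|=\sum_v\omega_v|y_v|,\qquad \psi(u)=\sum_{k=0}^{S-1}\big(|u|-\gamma(1+\gamma)^k\big)_+,\qquad \Psi(y)=\sum_v\omega_v\psi(y_v).
$$

Every pass and every coin uses fresh randomness.

**Algorithm 1: Cluster$(W)$**

1. Set $\lambda(v)=v$ for all $v\in X$. Draw $r$ uniformly from $\{0,\dots,R-1\}$.
2. Repeat $r$ times:
   - Run a pass, and reset $\nu(v)=v$ whenever $W$ does not keep $\{v,\nu(v)\}$.
   - Flip a fair coin for each label.
   - Simultaneously for all $v$, replace $\lambda(v)$ by $\lambda(\nu(v))$ if the coin of $\lambda(\nu(v))$ shows heads.
3. Return $\lambda$.

**Algorithm 2: Ascend$(W,h,\Lambda)$**

1. Compute $\lambda=\text{Cluster}(W)$, which defines $W^\circ$.
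2. For $x=(q,t)$, write $y_v=q_v-z_v-t_{\lambda(v)}$ and $\chi(x)=\Lambda\ell(q)-25\gamma\|y\|$. Let $\mathcal D$ consist of the points $x$ with $q\in\mathcal P$ and $|y_v|\le6\Gamma$ for all $v$.
3. For $r=1,\dots,T$:
   - Find a maximizer $x_r$ over $\mathcal D$, with associated vectors $q_r$ and $y_r$, of
   $$A_r(x)=r\,\chi(x)+\sum_{k<r}\langle\hat g_k,y\rangle-\Psi(y).$$
   - Run a pass. If $W_r$ keeps $\{v,\nu(v)\}$, set $\hat g_{r,v}=-\omega_v$ for $v\in I$ and $\hat g_{r,v}=\omega_v$ for $v\in J$. Otherwise set $\hat g_{r,v}=0$.
4. Return $W^\circ$ and $\bar q=\frac1T\sum_rq_r$.

**Algorithm 3: Direction$(z)$**

1. For $k=1,\dots,K$:
   - Compute $(W^\circ,\bar q^{(k)})=\text{Ascend}(W^{(k-1)},M,2^{K-k+1}M)$.
   - Let $W^{(k)}$ keep the pairs of $W^\circ$ with $s(\bar q^{(k)})\le M/2$.
2. Compute $(W^{\rm fin},\bar q^{\rm fin})=\text{Ascend}(W^{(K)},L,1)$.
3. Return $q=(1-\beta)\bar q^{\rm fin}+\frac\beta K\sum_{k=1}^K\bar q^{(k)}$.

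**Algorithm 4: DiFlo-Sink**

1. Let $z$ maximize $\ell$ over $\mathcal P$.
2. Repeat $H$ times:
   - Estimate $\log Z(z)$ within $1/2$, and normalize $z$ by adding an integer on $I$.
   - Compute weights satisfying (4).
   - Set $z\leftarrow(1-\theta)z+\theta\cdot\text{Direction}(z)$.
3. Compute an estimate $\widehat{\log Z}$ of $\log Z(z)$ within $\eta^2$.
4. Return $z$ and $\widehat{\mathrm{OT}}=\varepsilon\big(\ell(z)-\widehat{\log Z}-1\big)$.

### A.2 Deferred Proofs

**Proof of Lemma 1.** Every plan $\Pi$ with marginals $a,b$ satisfies

$$
\langle\Pi,s(z)\rangle=\langle\Pi,c\rangle-\ell(z). \tag{5}
$$

*Part 1.* We have $\mathrm{gap}(z)=\log Z(z)+\langle\Pi^\star,s(z)-s^\star\rangle$ and $\mathrm{OT}_\varepsilon/\varepsilon=\langle\Pi^\star,c-s^\star\rangle-1$. Now apply (5).

*Part 2.* The entries of $\Pi^\star$ are at most one, so $s^\star\ge0$. The row constraints give

$$z_i^\star=\log a_i-\log\sum_je^{-c_{ij}-z_j^\star}.$$

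Since $0\le c\le nU$ and $1/U\le a_i\le1$, we get $\mathrm{osc}_I(z^\star)\le\log U+nU\le\Gamma$. The same argument applies to $J$, so $z^\star\in\mathcal P$.

For $q\in\mathcal P$, (5) gives $\ell(q)-\ell(z^\star)\le\langle\Pi^\star,s^\star\rangle$. This is the entropy of $\Pi^\star$, which is at most $2\log n$. A maximizer $q$ has $\ell(q)\ge\ell(z^\star)$ and $Z(q)\le n^2$, so Part 1 bounds its gap.

*Part 3.* For normalized $z$, some pair has slack in $[0,2+2\log n]$. This pair satisfies $|z_i-z_j|\le\Gamma$, so $\mathrm{osc}_X(z)\le3\Gamma$. The point $z^\star$ is itself normalized, and both claims follow.

*Part 4.* The condition $s(q)\ge0$ is equivalent to the existence of $p\in\mathbb R^V$ with

$$
q_i\le p_i\ \ (i\in I),\qquad p_u-p_v\le w_{uv}/\varepsilon\ \ \text{for every arc }(u,v),\qquad p_j\le q_j\ \ (j\in J).
$$

For one direction, sum along a shortest path. For the other, take $p_v=\min_{j\in J}\big(d(v,j)/\varepsilon+q_j\big)$. Each oscillation bound needs one more variable $o$ and the constraints $o\le q_v\le o+\Gamma$. ∎

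**Proof of Lemma 2.** Draw independent standard exponential variables $E_j$ for $j\in J$. Run Dijkstra's algorithm on the reversed graph, with initial labels $z_j+\log E_j$. For every $i\in I$, this finds the index $j$ minimizing $E_je^{s_{ij}(z)}$, together with $c_{ij}$.

For fixed $i$, these variables are independent exponentials with rates $e^{-s_{ij}(z)}$. The minimizer therefore has the required distribution, and the minimum is exponential with rate $Z(z)\mu_i$. A symmetric run handles $J$.

Averaging the minima over independent passes estimates every $Z(z)\mu_v$ to relative error $\gamma/3$, by the Chernoff bound for exponential variables. Summing over $I$ estimates $Z(z)$, and dividing estimates each $\mu_v$. ∎

**Proof of Lemma 3.** Write $s=s(z)$, $Z=Z(z)$, $W=W^{(0)}$ and $z'=(1-\theta)z+\theta q$. Put $\xi=n^2e^{2-L/2}$, so that $3\xi\le\theta\delta$.

Since $s(q)\ge0$, we have $s(z')\ge s/2$. The pairs with $s>L$ therefore contribute at most $\xi$ to $Z(z')/Z$. On the other pairs, $s(z')\ge s+\theta u$, where $u=\min\{s(q),L\}-s\in[-L,L]$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get

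$$
Z(z')/Z\le1-\theta\langle W,u\rangle+\theta^2L^2+\xi .
$$

By $\log x\le x-1$ and Lemma 1,

$$
\mathrm{gap}(z')-\mathrm{gap}(z)\le-\theta\big(F(q)-F(z)\big)+\theta\delta+\xi. \tag{6}
$$

Next let $u^\star=\min\{s^\star,L\}-s$. The inequality $x\ge1-e^{-x}$ gives

$$
\langle W,u^\star-\log Z\rangle\ge|W|-\sum_{i,j}e^{-\min\{s^\star_{ij},L\}}\ge(1-\xi)-(1+\xi).
$$

Since $\log Z\le0$ and $|W|\le1$, it follows that $\langle W,u^\star\rangle\ge\log Z-2\xi$. Hence $F(z^\star)-F(z)\ge\mathrm{gap}(z)-2\xi$. Substituting this into (6) proves the lemma. ∎

**Proof of Lemma 4.** Let $\lambda_r$ be the labeling after $r$ rounds, and let $P_{vu}=\Pr[\nu(v)=u]$ after the reset. For $u\ne v$ we have $\mu_vP_{vu}=W_{vu}$, interpreted as zero when $u$ and $v$ lie on the same side. Thus $\mu_vP_{vu}$ is symmetric and $\sum_v\mu_vP_{vu}=\mu_u$.

*Cut mass.* Condition on $\lambda_r$. For a label $\alpha$ in use, let $m_\alpha$ be the $\mu$-mass of its class. Let $\partial_\alpha\le m_\alpha$ be the $W$-mass of pairs with exactly one end in that class. The total cut mass is $C_r=\frac12\sum_\alpha\partial_\alpha$.

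Whatever the coin of $\alpha$ shows, the expected mass leaving the class is $\partial_\alpha/2$. The expected mass entering is $\partial_\alpha$ on heads and $0$ on tails. Conditional on this coin, the new mass $m'_\alpha$ therefore has mean $m_\alpha\pm\partial_\alpha/2$. This uses only linearity of expectation, so correlations between partners do not matter.

Let $\varphi(x)=x\log x$. Jensen's inequality, together with $\varphi(1+x)+\varphi(1-x)\ge x^2$, gives

$$
\mathbb E\,\varphi(m'_\alpha)\ge\tfrac12\varphi\big(m_\alpha+\tfrac{\partial_\alpha}2\big)+\tfrac12\varphi\big(m_\alpha-\tfrac{\partial_\alpha}2\big)\ge\varphi(m_\alpha)+\frac{\partial_\alpha^2}{8m_\alpha}.
$$

Since $\sum_\alpha m_\alpha=2$, the Cauchy–Schwarz inequality shows that $\sum_\alpha\varphi(m_\alpha)$ grows in expectation by at least $C_r^2/4$. This sum always lies in an interval of length $2\log(2n)$. Hence $\sum_{r<R}\mathbb E\,C_r^2\le8\log(2n)$. Averaging over $r$ and applying Cauchy–Schwarz again proves the first claim.

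*Displacement.* Put $D_r=\sum_v\mu_v|\Delta_v-\Delta_{\lambda_r(v)}|$, so that $D_0=0$. Each vertex copies its partner's label with probability exactly $1/2$. Therefore

$$
\mathbb E[D_{r+1}\mid\lambda_r]\le\tfrac12D_r+\tfrac12\sum_{v,u}\mu_vP_{vu}\big(|\Delta_v-\Delta_u|+|\Delta_u-\Delta_{\lambda_r(u)}|\big)=D_r+\sum_{i,j}W_{ij}|\Delta_i-\Delta_j| .
$$

Summing over the rounds proves the second claim. ∎

The next estimate takes the place of strong convexity for our piecewise-linear regularizer.

**Lemma 7 (Stability).** *For $u,u'\in[-6\Gamma,6\Gamma]$,*

$$
|u-u'|\le\psi(u)+\psi(u')-2\psi\big(\tfrac{u+u'}2\big)+12\gamma\,(|u|+|u'|+2).
$$

*Proof.* Assume $u<u'$. The function $\psi$ is a sum of unit hinges with breakpoints $\pm\gamma(1+\gamma)^k$. A hinge with breakpoint $\tau$ contributes $(\min\{\tau-u,u'-\tau\})_+$ to the second difference.

Put $g=\gamma(|u|+|u'|+2)$. If $u'-u<12g$, the claim is immediate. Otherwise, the middle third of $[u,u']$ contains three disjoint closed intervals of length $g$. Each contains a breakpoint, because the central gap has length $2\gamma$ and the gap beyond $\pm\tau$ has length $\gamma|\tau|$. Each of these three breakpoints contributes at least $(u'-u)/3$. ∎

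**Proof of Lemma 5.** Up to a constant, $A_r$ is a linear function minus $O(nS)$ hinges in the differences $q_v-t_{\lambda(v)}$. By Lemma 1, $A_r$ is bounded above on $\mathcal D$, and $\mathcal D$ is described by $O(m)$ difference constraints. Each $x_r$ is therefore found by one flow call.

*The comparison point.* Put $\Delta=z^\star-z$ and $x^\star=(z^\star,t^\star)$, where $t^\star_\alpha=\Delta_\alpha$. Then $y^\star_v=\Delta_v-\Delta_{\lambda(v)}$, and $x^\star\in\mathcal D$ by Lemma 1. Condition (4) gives $\sum_v\omega_v\le3$ and, on $\mathcal D$,

$$
\sum_v(\omega_v-\mu_v)|y_v|\le\gamma\sum_v\mu_v|y_v|+\gamma. \tag{7}
$$

Note that $\langle W,s(z)\rangle\le\langle\Pi_z,s(z)\rangle\le2\log n+2\le L$, because the middle term is the entropy of $\Pi_z$ minus $\log Z(z)$. Also $|\Delta_i-\Delta_j|\le s^\star_{ij}+s_{ij}(z)$. Lemma 4 and (7) now give

$$
\mathbb E\|y^\star\|\le2R\big(\langle W,s^\star\rangle+L\big)+1. \tag{8}
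$$

*A pathwise bound.* For the analysis, set $x_{T+1}=x^\star$. For $r\le T$, let

$$\sigma_r=\Psi(y_r)+\Psi(y_{r+1})-2\Psi\big(\tfrac{y_r+y_{r+1}}2\big).$$

The function $A_r+\Psi$ is concave, and $x_r$ is at least as good as the midpoint of $x_r$ and $x_{r+1}$. Hence $A_r(x_{r+1})\le A_r(x_r)-\sigma_r$. Since $|\hat g_{r,v}|\le\omega_v$, Lemma 7 gives

$$
\langle\hat g_r,y_{r+1}-y_r\rangle\le\sigma_r+12\gamma\big(\|y_r\|+\|y_{r+1}\|\big)+72\gamma .
$$

Combining these two bounds with $A_{r+1}(x)=A_r(x)+\chi(x)+\langle\hat g_r,y\rangle$, we obtain

$$
A_{r+1}(x_{r+1})\le A_r(x_r)+\chi(x_{r+1})+\langle\hat g_r,y_r\rangle+12\gamma\big(\|y_r\|+\|y_{r+1}\|\big)+72\gamma .
$$

Sum over $r$, use $A_1(x_1)\le\chi(x_1)$, and expand $A_{T+1}(x^\star)$. Since $\Psi(y^\star)\le S\|y^\star\|=\gamma T\|y^\star\|$, the result is

$$
\sum_{r=1}^T\Big[\Lambda\big(\ell(z^\star)-\ell(q_r)\big)+\langle\hat g_r,y^\star-y_r\rangle+\gamma\|y_r\|\Big]\le\gamma T\big(38\|y^\star\|+72\big). \tag{9}
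$$

*Taking expectations.* Let $g_{r,v}$ be the marginal of $W_r$ at $v$, with a minus sign for $v\in I$. A pair with equal labels has $s_{ij}(q)=s_{ij}(z)-y_i+y_j$, so

$$
\langle W_r,s^\star-s(q_r)\rangle=\langle g_r,y^\star-y_r\rangle .
$$

The vectors $y_r$, $y^\star$ and $g_r$ are determined before the pass in step $r$. Given this history, $\hat g_{r,v}$ has mean $(\omega_v/\mu_v)g_{r,v}$, which is within $\omega_v-\mu_v$ of $g_{r,v}$. By (7),

$$
\mathbb E\langle g_r,y^\star-y_r\rangle\le\mathbb E\Big[\langle\hat g_r,y^\star-y_r\rangle+\gamma\big(\|y^\star\|+\|y_r\|+2\big)\Big].
$$

Together with (9), this bounds the left side of (3) by $\gamma(39\,\mathbb E\|y^\star\|+74)$. By (8), that is at most $200\gamma R(\langle W,s^\star\rangle+L)$, which is the right side of (3). ∎

**Proof of Lemma 6.** Put $B_k=4LM2^{K-k}$. We show by induction that

$$
\mathbb E\langle W^{(k)},s^\star\rangle\le B_k\quad(0\le k\le K),\qquad \mathbb E\,\ell(\bar q^{(k)})\ge\ell(z^\star)-2\quad(1\le k\le K). \tag{10}
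$$

The case $k=0$ holds because $s^\star\le6\Gamma\le2^K$.

In round $k$ we have $\Lambda=B_{k-1}/(4L)\ge M$ and $\rho(B_{k-1}+L)\le\Lambda$. Moreover, $\langle W_r,s(q_r)\rangle\le M$. Writing $\overline W=\frac1T\sum_rW_r$, Lemma 5 gives

$$
\Lambda\,\mathbb E\big[\ell(z^\star)-\ell(\bar q^{(k)})\big]+\mathbb E\langle\overline W,s^\star\rangle\le2\Lambda .
$$

The second term is nonnegative, which proves the bound on $\ell$. Part 2 of Lemma 1 gives

$$\mathbb E\langle\overline W,s^\star\rangle\le\Lambda(2+2\log n)\le B_{k-1}/4.$$

A pair kept by $W^{(k)}$ has average slack at most $M/2$ over $q_1,\dots,q_T$. These slacks are nonnegative, so at least half of them are at most $M$. Thus $W^{(k)}\le2\overline W$, which completes the induction.

Now define $F^{\rm fin}$ as in (2), with $W^{\rm fin}$ in place of $W^{(0)}$. For real $u,u'$ we have

$$\min\{u',L\}-\min\{u,L\}\le\mathbf 1[u\le L]\,(u'-u).$$

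Concavity of $F^{\rm fin}$ and Lemma 5, applied to the final call, therefore give

$$
\mathbb E\big[F^{\rm fin}(z^\star)-F^{\rm fin}(\bar q^{\rm fin})\big]\le\rho(B_K+L)\le\delta/3 .
$$

By (10), $\mathbb E[F^{\rm fin}(z^\star)-F^{\rm fin}(\bar q^{(k)})]\le L+2$ for each $k$. By concavity, the output satisfies

$$
\mathbb E\big[F^{\rm fin}(z^\star)-F^{\rm fin}(q)\big]\le\delta/3+\beta(L+2)\le2\delta/3 .
$$

The pairs of $W^{(0)}$ that are missing from $W^{\rm fin}$ are of two kinds.

- A *trimmed* pair has $s(\bar q^{(k)})>M/2$ for some $k$. Then $s(q)\ge\beta M/(2K)=L$, so its contribution to $F(z^\star)-F(q)$ is nonpositive.
- A pair *cut* by a clustering contributes at most $L$ times its mass. By Lemma 4, the expected total is at most $L(K+1)\beta/K\le\delta/3$.

Adding these contributions proves the lemma. ∎

**Proof of Theorem 1.** By Lemma 2, we can make all estimates in Algo. 4 valid with total failure probability at most $1/10$. Let $G_k$ be the gap after $k$ iterations, multiplied by the indicator that all estimates so far were valid. Normalization does not change the gap, so Lemmas 1, 3 and 6 give

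$$
G_0\le2\log n,\qquad\mathbb E\,G_{k+1}\le(1-\theta)\,\mathbb E\,G_k+3\theta\delta .
$$

Hence $\mathbb E\,G_H\le4\delta$. By Markov's inequality, $G_H\le40\delta\le\eta^2$ with probability at least $9/10$. With probability at least $4/5$, this bound holds and all estimates are valid. Pinsker's inequality then gives the TV bound, and Part 1 of Lemma 1 gives the bound on $\widehat{\mathrm{OT}}$.

For the running time, write $Q=\mathrm{poly}(\log(nU)/\eta)$. There are $Q$ passes, each costing $O(m\log n)$. Testing whether a sub-plan keeps a sampled pair takes $O(K)$ comparisons. There are $Q$ flow calls, each on $O(m+nS)$ arcs.

The weights $\omega_v$, the breakpoints of $\psi$ and the parameters have a common denominator with $Q$ bits. By the integrality in Fact 1, each iteration increases the bit length of $z$, including its common denominator, by at most $Q$. Only the lengths $l_{uv}$ determine the denominator of a solution, since scaling the objective does not change its maximizers. All flow data therefore have $\mathrm{poly}(\log(nU)/\eta)$ bits, and Fact 1 gives the claimed time. ∎

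For Theorem 2 we use a second published result.

**Fact 2 (Entropic flows; Chen et al., 2022, Section 10).** *Consider a feasible flow problem on $k$ arcs, with demands and costs $c_e$ bounded in absolute value by $\exp(\log^{O(1)}k)$. For any constant $C$, one can find in time $k^{1+o(1)}$, with high probability, a feasible flow $f\ge0$ that minimizes $\sum_ef_e(c_e+\log f_e)$ up to additive error $\exp(-\log^Ck)$.*

**Proof of Theorem 2.** *The network.* A tree with at least two edges splits into two subtrees that share one vertex $p$, each with at most two thirds of the edges. Assign each vertex under consideration to one subtree that contains it. Pairs assigned to different subtrees form two rectangles, on which $c_{ij}=c_{ip}+c_{pj}$. Recurse, using singleton rectangles at the bottom.

This partitions $I\times J$ into $r=O(n)$ nonempty rectangles $I_k\times J_k$ with $\sum_k(|I_k|+|J_k|)=O(n\log n)$. Create a node for each rectangle, with arcs from $I_k$ and to $J_k$, whose costs add up to $c_{ij}$ along $i\to k\to j$.

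For a flow $f$ from $a$ to $b$, let $\bar f_k$ be its throughput at node $k$, so that $\bar f$ is a probability vector. On $I_k\times J_k$, define $\Pi(f)_{ij}=f_{ik}f_{kj}/\bar f_k$, or zero if $\bar f_k=0$. This plan has marginals $a,b$, and

$$
\mathcal E(f):=\sum_ef_e(c_e+\log f_e)-\sum_k\bar f_k\log\bar f_k=\big\langle\Pi(f),\,c+\log\Pi(f)\big\rangle .
$$

The plan $\Pi^\star$ has rank one on each rectangle, so $\Pi^\star=\Pi(f^\star)$ for a strictly positive flow $f^\star$. By (5),

$$\mathcal E(f)-\mathcal E(f^\star)=\mathrm{KL}(\Pi(f)\|\Pi^\star).$$

*The iteration.* For a positive probability vector $\pi$ on the rectangles, put

$$
h_\pi(f)=\mathcal E(f)+\mathrm{KL}(\bar f\|\pi)=\sum_ef_e(c_e+\log f_e)-\sum_k\bar f_k\log\pi_k .
$$

This has the form required by Fact 2. Its minimizer $f^+$ is strictly positive, because a strictly positive feasible flow exists. By first-order optimality, every feasible $f$ satisfies

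$$
h_\pi(f)-h_\pi(f^+)=\sum_ef_e\log\frac{f_e}{f_e^+}\ge2\,\mathrm{KL}(\bar f\|\bar f^+). \tag{11}
$$

The last step is the log-sum inequality, applied to the arcs entering each rectangle and to the arcs leaving it. Take $f=f^\star$ and use $h_\pi(f^+)\ge\mathcal E(f^\star)$ to get

$$\mathrm{KL}(\bar f^\star\|\bar f^+)\le\tfrac12\mathrm{KL}(\bar f^\star\|\pi).$$

Let $\zeta=\eta^2/(8r)$, and use Fact 2 to compute a flow $f$ with $h_\pi(f)\le h_\pi(f^+)+\zeta^2$. By (11) and Pinsker's inequality, $\|\bar f-\bar f^+\|_1\le\zeta$. The update $\pi'_k=(\bar f_k+\zeta)/(1+r\zeta)$ therefore satisfies $\pi'\ge\bar f^+/(1+r\zeta)$, and so

$$
\mathrm{KL}(\bar f^\star\|\pi')\le\tfrac12\mathrm{KL}(\bar f^\star\|\pi)+r\zeta .
$$

Starting from the uniform vector, $O(\log(n/\eta))$ updates reach $\mathrm{KL}(\bar f^\star\|\pi)\le\eta^2/2$. The next computed flow satisfies

$$\mathcal E(f)\le h_\pi(f^\star)+\zeta^2\le\mathcal E(f^\star)+\eta^2.$$

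Return $\Pi(f)$ and $\varepsilon(\mathcal E(f)-1)$. Throughout, $\pi_k\ge\zeta/2$, so all costs meet the bound in Fact 2. ∎

**Proof of Proposition 1.** We use a vector–coordinate graph of the kind used for diameter lower bounds (Roditty & Vassilevska Williams, 2013). Join each vector to its nonzero coordinates by edges of length $1$, discarding unused coordinates. Join every vector to a common hub by an edge of length $2$. The graph has $O(N\log N)$ edges. Two vectors are at distance $4$ if they are orthogonal, and at distance $2$ otherwise.

Let $a$ and $b$ be uniform on the two sets, let $\varepsilon=1$, and let $\mathcal O$ be the set of orthogonal pairs. Then

$$
\mathrm{OT}_1=1-2\log N+\min_\Pi\big[2\,\Pi(\mathcal O)+\mathrm{KL}(\Pi\|a\otimes b)\big].
$$

If $\mathcal O$ is empty, the minimum is zero. Otherwise, drop the marginal constraints. The Gibbs variational principle bounds the minimum from below by

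$$
-\log\Big(1-(1-e^{-2})\frac{|\mathcal O|}{N^2}\Big)\ge\frac{0.86}{N^2}.
$$

With $\eta=1/(3N)$, an error of $2\eta^2$ distinguishes the two cases. Since $U=O(N)$, the assumed algorithm would solve OV in time $N^{2-\alpha}\,\mathrm{polylog}\,N$ for every $C$. ∎
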